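# A Nearly Tight Round Lower Bound for Set Cover in MPC with Subpolynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified graph exponentiation gives an $O(\log s)$-approximation for Set Cover in about $\log s\log t/\sqrt{\log W}$ rounds of Massively Parallel Computation (MPC). Here $s$ is the largest set size, $t$ is the largest element frequency, and $W$ is the memory per machine. This is the source of the $\log^{1.5}$ round bounds of Ji, Pai, Pemmaraju, and Sobel and of Dhulipala, Dinitz, Łącki, and Mitrović. We prove, without any complexity assumption, that the exponent $1.5$ is optimal in a range of subpolynomial memory sizes. For instances with at most $N$ sets and elements, $s=t=W=2^{\Theta(\log^{\xi}N)}$ with fixed $0<\xi<1/6$, and polynomially many machines, the round complexity is $\log^{1.5}W$ up to $\operatorname{poly}(\log\log W)$ factors. The lower bound covers every polylogarithmic approximation ratio and every randomized algorithm that always respects its limit on incoming messages. It persists if a coordinator sees the whole input and broadcasts $N^{1-\varepsilon}$ bits, provided the limit holds for every broadcast. It does not cover memory $N^{\delta}$ on all machines, where a superconstant lower bound would separate $\mathsf{NC}^1$ from $\mathsf P$.

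**Keywords:** Set Cover, Massively Parallel Computation, Lower Bounds, Random Restrictions

## 1 Introduction

The SetCover problem asks for the fewest sets of a given collection whose union is the whole ground set. In the MPC model, the input is spread over machines that work in synchronous rounds. Any two machines may communicate, but each can store and receive only about $W$ words per round.

Suppose that each set has at most $s$ elements and each element lies in at most $t$ sets. The parallel greedy algorithm finds an $O(\log s)$-approximation in $\log s$ stages of $\log t$ iterations each [11]. Ji, Pai, Pemmaraju, and Sobel [14] and, independently, Dhulipala, Dinitz, Łącki, and Mitrović [8] showed how to simulate many iterations at once. With $N$ sets and elements and $W=N^\delta$, both obtain $\tilde O(\log^{1.5}N)$ rounds, where a tilde hides $\operatorname{poly}(\log\log N)$ factors. The method also works with much smaller memory, and it saves a factor of about $\sqrt{\log W}$.

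The motivation in [14] is the maximal independent set problem, for which the same method gives $\tilde O(\sqrt{\log N})$ rounds [10]. By comparison, the SetCover bound looks improvable. It accelerates only one of two nested loops, and it uses all-to-all communication only to collect small neighborhoods. We show that, with subpolynomial memory, no algorithm does substantially better.

**Theorem (Informal Main Result).** *Fix $0<\xi<1/6$ and let $s=t=W=2^{\Theta(\log^\xi N)}$. Consider randomized algorithms on $\operatorname{poly}(N)$ machines in which no machine ever receives messages from more than $W$ machines in a round.*

- *An $O(\log s)$-approximate set cover can be found in $O(\log^{1.5}W\cdot\log\log W)$ rounds.*
- *Every $\operatorname{poly}(\log N)$-approximation needs $\Omega\big(\log^{1.5}W/(\log\log W)^{2.5}\big)$ rounds.*

The first item is the algorithm of [14] with different parameters. The second is our contribution. Its general form gives the dependence on $s$, $t$, and $W$ separately.

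### 1.1 SetCover in the MPC Model

An *instance* is a bipartite graph of sets and elements with distinct names in $\{1,\dots,N\}$. Sets have degree at most $s$ and elements have degree at most $t$. Names on no edge are unused, so the ground set is the union of the sets. We write OPT for the size of a smallest cover.

There are $P\ge N$ machines with a shared random seed. Machine $v\le N$ starts with the adjacency list of name $v$, and at the end it declares whether $v$ is chosen. We always have $s,t\le W$, so any other placement of the edges can be converted to this one in a round.

In each round, whether machine $M$ *hears* machine $M'$ is determined by their two states. The new state of $M$ is a function of its old state and the states of the machines it hears. An algorithm is *$W$-bounded* if, for every instance and every seed, each machine hears at most $W$ others per round. Memory, computation, message length, and the number of outgoing messages are unlimited. Every MPC algorithm that always respects a receive limit of $W$ words is $W$-bounded.

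We also allow a *$B$-bit coordinator*. It sees the instance and the seed, and it broadcasts $B$ bits before the first round. The algorithm must then be $W$-bounded for every possible broadcast. Taking $B=0$ removes the coordinator.

An algorithm is an *$\alpha$-approximation*, for $\alpha\ge1$, if on every instance its output has expected size at most $\alpha\cdot\mathrm{OPT}$ and is a cover with probability at least $1/2$. Up to adding $1$ to $\alpha$, this includes algorithms that return an $\alpha$-approximate cover with probability $1-1/N$.

## 2 Technical Contributions

A batch of $u$ greedy iterations involves a subgraph of degree about $2^u$, and its outcome depends on neighborhoods of radius $2u$. These have size $2^{O(u^2)}$, so they fit in a machine when $u\approx\sqrt{\log W}$. A matching lower bound must show that the two greedy loops cannot be merged. It must also show that no communication pattern advances much more than $\sqrt{\log W}$ iterations per round.

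### 2.1 An Instance That Forces the Greedy Order

We give every set and element a hidden *type* in $\{0,\dots,D\}$, where $D$ is roughly $\log s\log t$. One can think of the type as the iteration in which the greedy algorithm disposes of the node. Expected degrees do not depend on types. We break this symmetry only by deleting the elements of type $0$.

The types then become visible one at a time. Once the types below $x$ are discarded, elements of type $x$ stand out by their degree. A good cover must use sets of type $D$, but it cannot afford to choose sets of type $D-2$ at the same rate.

### 2.2 Round Elimination by Random Substitutions

Near a fixed set the graph is a tree, and its types can be generated from the root by independent random choices. We reveal these choices gradually. Each step replaces an input variable by a constant or by a function of one variable nearer the root.

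A variable inside the tree survives a step of $w$ types only if $w$ increasingly unlikely events occur above it. This has probability $2^{-\Omega(w^2)}$, which outweighs a fan-in of $W$ when $w\approx\sqrt{\log W}$. We deduce that $O(\log\log P)$ steps undo one round of communication: afterwards, every machine's state is again computed by a shallow decision tree. If there are too few rounds, the decision at the root ends up independent of whether its type is $D$ or $D-2$.

### 2.3 Main Results

Logarithms are to base $2$ unless marked. Put $L=\lceil\alpha\log^8W\rceil$. Our hypotheses are that $W$ exceeds an absolute constant and that

$$
L^3\le s\le W,\qquad 2^{9\sqrt{\log W\log L}}\le t\le W,\qquad N\ge (B+1)\,2^{\log^6W}. \tag{1}
$$

Under (1), a $W$-bounded $\alpha$-approximation with a $B$-bit coordinator and $T$ rounds satisfies

$$
T+1=\Omega\!\left(\frac{\log s\,\log t}{\sqrt{\log W}\,(\log L)^{3/2}\,\log\log P}\right) \tag{2}
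$$

(Theorem 5.1). The bound extends to minimum dominating set (Corollary 5.2). Theorem 6.1 matches (2) up to $\operatorname{poly}(\log\log W)$ factors when $\log P$ and $\alpha$ are polylogarithmic in $W$ and $\alpha$ is at least a sufficiently large multiple of $\log s$.

## 3 Related Work

Roughgarden, Vassilvitskii, and Wang [17] prove unconditional MPC lower bounds through polynomial degree. Charikar, Ma, and Tan [6] extend their method to promise problems and adaptive MPC. Degree alone cannot give (2). Mitrović, Ramachandran, Rubinfeld, and Singhal [16] compute each output bit of an $O(\log s)$-approximation with $2^{O(\log s\log t)}$ queries, so degree arguments stop at $O(\log s\log t/\log W)$ rounds.

It is also shown in [17] that, with $W=N^\delta$ and polynomially many machines, a superconstant lower bound for a polynomial-time problem would separate $\mathsf{NC}^1$ from $\mathsf P$. In that regime, conditional bounds of order $\log\log N$ are known for component-stable algorithms for several local problems [7, 9].

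Our instance uses two known ideas. Geometrically spaced degrees come from the locality lower bound of Kuhn, Moscibroda, and Wattenhofer [15]. Geometrically shrinking universes appear in the streaming lower bounds of Chakrabarti and Wirth [5] and of Assadi and Sundaresan [1].

The closest analysis is that of Azarmehr, Behnezhad, Ghafari, and Sudan [2], who prove lower bounds for non-adaptive local algorithms for matching and vertex cover. They show that an informative path must contain a sequence of unlikely steps, and they add noise to neutralize long paths. Both ideas have counterparts in Lemma 4.4. Their theorem excludes one route to faster MPC algorithms, but it is not a round lower bound.

Simplifying a parallel computation round by round with random restrictions goes back to Beame and Håstad [3]. Our substitutions resemble the random projections of Håstad, Rossman, Servedio, and Tan [12]. The treatment of the coordinator is in the spirit of Unruh [18] and uses the moment argument of Impagliazzo and Kabanets [13].

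## 4 Lower Bound for Small Machines

Assume (1). Asymptotic notation refers to $W\to\infty$. We use the Chernoff bound in this form: a sum of independent indicators with mean $\mu$ is at least $u\ge6\mu$ with probability at most $2^{-u}$.

### 4.1 The Hard Distribution

Let $w=\lceil6\sqrt{\log_LW}\rceil+3$ and $a=\lfloor\log_Ls\rfloor-2$. Let $b$ be the largest multiple of $w$ that is at most $\log_Lt-1$. By (1), $a\ge1$ and $b\ge w$. Put

$$
D=ab\le\log_L^2W,\qquad J=\frac Dw=\Omega\!\left(\frac{\log s\log t}{\sqrt{\log W}(\log L)^{3/2}}\right),\qquad \Delta=L^b .
$$

Let $N_0=\lfloor2^{(\log^6W)/12}\rfloor$, and let $n$ be the largest power of $L$ with $nW\le N_0$. There are $n$ elements. For $1\le i\le a$ there are $m_i=n\Delta/r_i$ sets of *class* $i$, where $r_i=L^{a-i+2}$. This makes at most $N_0$ nodes, and we fix their names. Note that $W=n^{o(1)}$, $N_0=n^{1+o(1)}$, and $2^{-L}=n^{-\omega(1)}$.

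The types are $\Sigma=\{0,\dots,D\}$. Let $\pi_x=L^{-\lceil x/b\rceil}/Z$, where $Z\in[1,2]$ makes $\pi$ a probability distribution on $\Sigma$.

For class $i$, consider two independent random integers $g$ and $h$. The integer $h$ is uniform on $\{0,\dots,2D-1\}$, and $g$ is geometric, with

$$
\gamma_i(k):=\Pr[g\ge k]=\min\{1,L^{(i-1)b-k}\}.
$$

Define

$$
\phi(x,g)=\begin{cases}x&\text{if }x\le g+1,\\ g&\text{otherwise,}\end{cases}
\qquad
K_i(x,\lambda)=\Pr\big[\min\{\phi(x,g),h\}=\lambda\big].
$$

Let $\nu_i(\lambda)=\sum_x\pi_xK_i(x,\lambda)$ and $Q_i(\lambda,x)=\pi_xK_i(x,\lambda)/\nu_i(\lambda)$. Both kernels vanish unless $\lambda\le x$.

The distribution $\mathcal G$ on typed graphs is as follows. Each element draws its type from $\pi$, and each class-$i$ set draws its type from $\nu_i$. An element of type $x$ and a class-$i$ set of type $\lambda$ are then joined with probability

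$$
p_i(x,\lambda)=\frac{r_i}{n}\cdot\frac{K_i(x,\lambda)}{\nu_i(\lambda)}\le\frac{r_i}{n\pi_x}\le\frac{W^2}{n}.
$$

All these draws are independent. In expectation, an element of type $x$ lies in $\Delta K_i(x,\lambda)$ class-$i$ sets of type $\lambda$. Such a set contains $r_iQ_i(\lambda,x)$ elements of type $x$ in expectation. Both counts are binomial.

To obtain an instance, we delete the elements of type $0$ and hide the types. If a degree bound is violated, we use the empty instance instead. Expected degrees are at most $s/L$ for sets and $at/L$ for elements, so this happens with probability $n^{-\omega(1)}$.

**Lemma 4.1.** *For $1\le i\le a$ the following hold.*

1. *If $(i-1)b<x\le ib$, then $\Delta K_i(x,x)\ge L/2$ and $\nu_i(x)\le2\pi_xK_i(x,x)$.*
2. *If $\lambda\le ib$ and $\lambda<D$, then $r_iQ_i(\lambda,D)\le2L$.*
3. *If $i<a$, then $\Delta\sum_{\lambda>ib}K_i(D,\lambda)\le1/L$.*
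4. *The ratio $\beta=\nu_a(D)/\nu_a(D-2)$ is at most $2/L^2$.*

*Proof.* The definitions give

$$
\tfrac12\gamma_i(x-1)\le K_i(x,x)\le\gamma_i(x-1),\qquad \sum_{\lambda'\ge\lambda}K_i(x,\lambda')\le\gamma_i(\lambda)\quad(\lambda<x).
$$

For part 1, we have $\gamma_i(x-1)\ge L^{1-b}$. Each type $x'>x$ contributes at most $\pi_x\gamma_i(x)\le2\pi_xK_i(x,x)/L$ to $\nu_i(x)$, and $2D\le L$.

For part 2, the inequality $\nu_i(\lambda)\ge\pi_\lambda K_i(\lambda,\lambda)$ gives

$$
r_iQ_i(\lambda,D)\le2L^{a-i+2}\cdot\frac{\pi_D}{\pi_\lambda}\cdot\frac{\gamma_i(\lambda)}{\gamma_i(\lambda-1)} .
$$

If $\lambda\le(i-1)b$, the two fractions are at most $L^{i-1-a}$ and $1$. Otherwise they equal $L^{i-a}$ and $1/L$.

Part 3 follows from $\Delta\gamma_i(ib+1)=1/L$. For part 4, we have $\nu_a(D)\le\pi_DL^{1-b}$ and $\nu_a(D-2)\ge\pi_DL^{3-b}/2$. □

Given a collection of chosen sets, let $C_\lambda$ count those of class $a$ and type $\lambda$. The *score* of the collection is

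$$
X=(C_D-\beta\,C_{D-2})/m_a\in[-1,1].
$$

**Lemma 4.2.** *Run an $\alpha$-approximation on a disjoint union of independent samples from $\mathcal G$. Its expected score, averaged over the samples, is at least $W^{-2}$.*

*Proof.* Let $\kappa=\pi_Dn/L^2\ge n/(2W)$. We first bound OPT for one sample.

For each $x\ge1$, put $i=\lceil x/b\rceil$, and pick each class-$i$ set of type $x$ with probability $\ln W/(\Delta K_i(x,x))$. By part 1 of Lemma 4.1, this is a valid probability, and the expected number of sets picked for $x$ is at most $2n\pi_x\ln W/r_i=2\kappa\ln W$. An element of type $x$ is missed with probability at most $1/W$. Covering each missed element of the ground set separately gives

$$
\mathbb E[\mathrm{OPT}]\le2D\kappa\ln W+n/W\le2\kappa\log^3W .
$$

The algorithm therefore chooses $o(\kappa L)$ sets per sample in expectation.

Call a class-$i$ set *stray* if its type exceeds $ib$. Call a sample *typical* if it meets three conditions:

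- the degree bounds hold;
- each class-$a$ set has at most $6L^2$ elements;
- each non-stray set of type below $D$ has at most $12L$ elements of type $D$.

By part 2 and the Chernoff bound, a sample is typical with probability $1-n^{-\omega(1)}$.

In a typical sample, let $U$ count the non-isolated elements of type $D$ that lie in no stray set. Otherwise put $U=0$. An element of type $D$ is isolated with probability at most $\exp(-\Delta)$. By part 3, it lies in a stray set with probability at most $a/L$. Hence $\mathbb E[U]=(1-o(1))\kappa L^2$.

A non-stray set of type $D$ has class $a$. So every cover $\mathcal C$ of the sample satisfies

$$
6L^2C_D+12L|\mathcal C|\ge U .
$$

On every input, the algorithm returns a cover with probability at least $1/2$. Averaged over the samples, this gives $\mathbb E[C_D]\ge(1/12-o(1))\kappa$. By part 4, the average of $\beta\,\mathbb E[C_{D-2}]$ is $o(\kappa)$. The expected average score is thus at least $\kappa/(15m_a)=\pi_D/(15\Delta)\ge W^{-2}$. □

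The rest of this section shows that fast algorithms have a much smaller score.

### 4.2 From the Graph to a Tree

Fix a class-$a$ set $S^*$ and a type $\ell\in\{D-2,D\}$. Put $H=2D\lceil18\ln W\rceil$ and $R=JH$. Then $R=o(\log^5W)$, so $R\le L$ and $W^{2R+1}=n^{o(1)}$. Consider the following experiment.

1. Draw an untyped graph on the same nodes, joining each element to each class-$i$ set independently with probability $r_i/n$. Keep only the ball $\mathcal T$ of radius $2R$ around the *root* $S^*$. Abort unless $\mathcal T$ is a tree that obeys the degree bounds. A set at distance $2d$ from the root has *generation* $d$. Sets of generation $R$ are *boundary* sets, the other nodes of $\mathcal T$ are *inner*, and all remaining nodes are *outer*.
2. Draw the types of the outer nodes and the edges between them as in $\mathcal G$. For every boundary set $S$, of class $i$, and every $\lambda\in\Sigma$, draw a list $E_S(\lambda)$. It contains each outer element of type $x$ independently with probability $p_i(x,\lambda)$.
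3. For every inner element $e$, with parent of class $i$, and every $\lambda\in\Sigma$, draw $F_e(\lambda)$ from $Q_i(\lambda,\cdot)$. Thus $F_e(\lambda)\ge\lambda$.
4. For every set $S\ne S^*$ in $\mathcal T$, draw $(g_S,h_S)$ according to its class. Give the root type $\lambda_{S^*}=\ell$, and assign the other types downwards by
$$
x_e=F_e(\lambda_{\mathrm{parent}(e)}),\qquad \lambda_S=\min\{\phi(x_{\mathrm{parent}(S)},g_S),\,h_S\}.
$$
Join each boundary set $S$ to the elements of $E_S(\lambda_S)$.

The outcome of steps 1–3 is the *frame*. Its distribution does not depend on $\ell$. A frame is *good* if it meets three conditions:

- there was no abort;
- every list and every outer set has fewer than $s$ elements;
- every outer element lies in fewer than $t$ outer sets and in the lists of at most one boundary set.

**Lemma 4.3.** *The frame is good with probability $1-n^{-1+o(1)}$. The output of the experiment is within total variation distance $n^{-1/2+o(1)}$ of $\mathcal G$ conditioned on $S^*$ having type $\ell$.*

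*Proof.* The degree conditions fail with probability $n^{-\omega(1)}$. While they hold, breadth-first search from $S^*$ finds at most $W^{2R+1}=n^{o(1)}$ nodes. Each pair of these closes a cycle with probability at most $W/n$. The expected number of outer elements that appear in two lists is at most $n\,(|\mathcal T|(D+1)W^2/n)^2=n^{-1+o(1)}$. This proves the first claim.

For an element–set pair, write $p$ for its edge probability in $\mathcal G$ and $\bar p=r_i/n$ for its probability in step 1. We have $Q_i(\lambda,x)=\pi_x\,p/\bar p$ and $K_i(x,\lambda)=\nu_i(\lambda)\,p/\bar p$. So the probability of a typing of $\mathcal T$ is the product of the priors of its non-root nodes, times $p/\bar p$ for each tree edge.

An output graph determines $\mathcal T$. The ratio of its probability under the conditioned $\mathcal G$ to its probability in the experiment is therefore

$$
\Lambda=\prod\frac{1-p}{1-\bar p},
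$$

where the product is over the non-adjacent element–set pairs with an inner endpoint.

Expand $\ln\Lambda$. Pairs inside $\mathcal T$ and all second-order terms contribute at most $n^{-1+o(1)}$ in absolute value. What remains is one term $\sum(\bar p-p)$ for each outer node. Given the typed tree, these terms are independent and have absolute value at most $n^{-1+o(1)}$. They have mean zero, because averaging $p$ over the type of either endpoint gives $\bar p$.

Thus $\mathbb E|\ln\Lambda|\le n^{-1/2+o(1)}$ given no abort. The total variation distance is at most $\Pr[\text{abort}]+\mathbb E\max\{0,1-\Lambda\}$, and $1-\Lambda\le|\ln\Lambda|$. □

### 4.3 Random Substitutions

Fix a good frame, so that only the pairs $(g_S,h_S)$ are random. For $0\le j<J$, put $\tau_j=jw$ and $R_j=R-jH$. Let $V_j$ consist of the sets of $\mathcal T$ in generations $1,\dots,R_j$. We regard them as variables ranging over $\Sigma$. Their *true assignment* is

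$$
y^j_S=\begin{cases}\lambda_S&\text{if $S$ has generation }R_j,\\ \min\{\lambda_S,\tau_j+1\}&\text{otherwise.}\end{cases}
$$

Every assignment $y\in\Sigma^{V_0}$ defines an instance $I(y)$:

- each boundary set $S$ is joined to $E_S(y_S)$;
- an inner element $e$ with parent $S\neq S^*$ is deleted exactly when $y_S=0$ and $F_e(0)=0$;
- outer elements of type $0$ are deleted.

Because the frame is good, $I(y)$ obeys the degree bounds for every $y$, and each adjacency list depends on at most two variables. Because $F_e(\lambda)\ge\lambda$, the instance produced by the experiment is $I(y^0)$.

Let $\rho_j$ record $\min\{g_S,\tau_j\}$ and $\min\{h_S,\tau_j\}$ for $S\in V_j$, and the whole pair $(g_S,h_S)$ for all deeper sets. Then $\rho_0$ is trivial and $\rho_{j+1}$ determines $\rho_j$. Given $\rho_j$, the numbers $g_S,h_S$ with $S\in V_j$ are still independent.

**Lemma 4.4.** *Let $j+1<J$. There is a substitution, determined by $\rho_{j+1}$ and independent of $\ell$, that replaces each variable of $V_j$ by a constant or by a function of one variable of $V_{j+1}$, called its successor. It has the following properties.*

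1. *It turns the assignment $y^{j+1}$ into $y^j$.*
2. *Given $\rho_j$, any $v$ specified variables of $V_j$ have $v$ distinct successors with probability at most $W^{-16v}$.*

*Proof.* **One step.** Let $S\ne S^*$ be a set of $\mathcal T$ with parent $e$ and grandparent $S^+$. For a *level* $\sigma\ge0$, put $\sigma_1=\min\{\sigma,h_S\}$ and

$$
\sigma'=\begin{cases}\sigma_1&\text{if }g_S\ge\sigma_1,\\ g_S+2&\text{otherwise.}\end{cases}
$$

We have $\min\{\lambda_S,\sigma\}=\min\{\phi(x_e,g_S),\sigma_1\}$. In the first case this equals $\min\{x_e,\sigma_1\}$. In the second case it depends on $x_e$ only through $\min\{x_e,g_S+2\}$.

Since $x_e=F_e(\lambda_{S^+})\ge\lambda_{S^+}$, in both cases $\min\{\lambda_S,\sigma\}$ is a function of $\min\{\lambda_{S^+},\sigma'\}$. This function and $\sigma'$ are determined by $\min\{g_S,\sigma\}$ and $\min\{h_S,\sigma\}$. We call $(S,\sigma)\to(S^+,\sigma')$ a *step*. It satisfies

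$$
\sigma'\le\min\{\sigma,h_S\}+1,\qquad\text{and}\qquad \sigma'>\sigma\ \text{ only if }\ g_S=\sigma-1. \tag{3}
$$

**The substitution.** From each $S\in V_j$, start a walk of such steps. Its initial level is $D$ if $S$ has generation $R_j$, and $\tau_j+1$ otherwise.

The walk is *straight* if it starts in generation $R_j$ and its first $H$ sets all have $h>\tau_j$. A straight walk stops in generation $R_{j+1}$. Any other walk stops at the root, or at the first state with generation at most $R_{j+1}$ and level above $\tau_{j+1}$.

Every step taken starts in a generation above $R_{j+1}$ or at a level at most $\tau_{j+1}$. Hence $\rho_{j+1}$ determines the walk and the functions along it. By (3), a walk that ends in a generation below $R_{j+1}$ ends at a level at most $\tau_{j+1}+1$.

If the walk ends at a non-root set $S'$, composing the functions expresses $y^j_S$ in terms of $y^{j+1}_{S'}$, and $S'$ is the successor. If it ends at the root, then $y_S^j$ is a constant. This constant is the same for both values of $\ell$, since $\tau_{j+1}+1\le D-w+1\le D-2$. This proves part 1.

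**Survival.** To each variable with a successor we assign a *certificate*. For a straight walk, the certificate says that its first $H$ sets have $h>\tau_j$.

Any other walk has level at most $\tau_j+1$ at some time: either at the start, or just after leaving a set with $h\le\tau_j$. If it has a successor, it ends at a level at least $\tau_j+w+1$. By (3), for each $0\le k<w$ it then climbs from $\tau_j+k+1$ to $\tau_j+k+2$ at a set $S_k$ with $g_{S_k}=\tau_j+k$. These $w$ equations form its certificate. A given variable has at most $R^w$ possible certificates of this kind.

Two straight walks that share a set have the same successor. Two other walks that climb at the same set $S$ are both in state $(S,g_S+1)$, so they too have the same successor. Therefore, variables with distinct successors have certificates that involve disjoint random numbers.

Given $\rho_j$, we have $\Pr[h_S>\tau_j]\le1-1/(2D)$ for $S\in V_j$. We also have $\Pr[g_S=\tau_j+k]\le L^{-k}$ for $0\le k<w$. To see this, let $S$ have class $i$. If $(i-1)b\le\tau_j$, the bound follows from memorylessness. Otherwise $g_S\ge(i-1)b\ge\tau_j+w$, because $w$ divides $b$, and the probability is zero.

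A union bound over disjoint certificates now bounds the probability in part 2 by

$$
\Big(\big(1-\tfrac1{2D}\big)^H+R^wL^{-w(w-1)/2}\Big)^v\le\big(W^{-18}+L^{-w(w-3)/2}\big)^v\le W^{-16v}.\qquad\square
$$

### 4.4 Eliminating Rounds

A *test* is a Boolean function together with a declared set of variables that includes all those it depends on. A substitution acts on the function and replaces the declared variables by their successors. The variables of a family of tests are all the variables its members declare. A family is *consistent* if one assignment satisfies all its members. It is *sparse* if no assignment satisfies more than $W+1$ of its members, counted with multiplicity.

Substitutions preserve sparseness. They never increase the number of variables of a family, and they never make an inconsistent family consistent.

**Lemma 4.5.** *Condition on $\rho_j$, and fix a sparse family of tests on $V_j$, each with at most $d$ variables. Let $q\ge1$ be an integer, let $k=\lfloor\log d\rfloor+1$, and suppose $j+k<J$. With probability at least $1-kW^{-6q}$, after $k$ substitutions every consistent subfamily has fewer than $q$ variables.*

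*Proof.* Call a subfamily *small* if it has at most $q$ members. Consider one substitution, and condition on the information revealed before it.

A consistent subfamily with $v$ variables is satisfied by a uniformly random assignment with probability at least $(D+1)^{-v}$. By sparseness, each assignment satisfies at most $(W+2)^q$ small subfamilies. So there are at most $(W+2)^q(D+1)^v$ small consistent subfamilies with exactly $v$ variables.

By Lemma 4.4, each of them retains at least $v/2$ variables with probability at most $2^vW^{-8v}$. The probability that this happens to any of them with $v\ge q$ is at most

$$
\sum_{v\ge q}\big(2(W+2)(D+1)W^{-8}\big)^v\le W^{-6q}.
$$

Suppose that it happens in none of the $k$ substitutions, and yet some consistent subfamily has at least $q$ variables at the end. Then so does a small one. That small subfamily was consistent and had at least $q$ variables throughout, so its number of variables was halved $k$ times. It began with at most $qd<q2^k$ variables, which is a contradiction. □

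A machine also learns something from the messages it does not receive. We therefore need to determine every test, including the unsatisfied ones.

**Lemma 4.6.** *If every consistent subfamily of a family of tests has fewer than $q$ variables, then one decision tree of depth less than $q^2$ determines all the tests.*

*Proof.* Query the variables in phases. A test is *open* if it can still be satisfied and has an unqueried variable. In each phase, take a maximal collection of open tests whose sets of unqueried variables are pairwise disjoint. This collection is consistent, so it has fewer than $q$ variables. Query them all.

By maximality, every open test loses an unqueried variable in the phase. A satisfiable test has fewer than $q$ variables. So after fewer than $q$ phases no test is open, and all are determined. □

From now on, let $q=\lceil\log P\rceil$ and $k=\lfloor2\log q\rfloor+1=O(\log\log P)$.

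**Lemma 4.7.** *Suppose $(2T+1)k<J$. Run a deterministic $W$-bounded $T$-round algorithm, without a coordinator, on the disjoint union of a sample from $\mathcal G$ and any fixed instance. Its expected score on the sample is at most $W^{-3}$.*

*Proof.* Fix $S^*$ and a good frame. Through the substitutions and the map $I$, each assignment to $V_j$ defines a legal input, and hence a state for every machine at every time. We maintain the following invariant.

> After $r$ rounds and $2rk$ substitutions, the state of each machine is computed by a decision tree of depth less than $q$ on $V_{2rk}$. These trees depend only on $\rho_{2rk}$.

It holds for $r=0$, because an adjacency list depends on at most two variables.

Consider the next round and a machine $M$. Form one test for each leaf of its tree, stating that this leaf is reached. Form another test for each pair consisting of a leaf of $M$ and a leaf of another machine $M'$ at which $M$ hears $M'$, stating that both are reached. Each test declares the variables on its paths, of which there are at most $2q\le q^2$.

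This family is sparse because the algorithm is $W$-bounded. Its truth values determine the new state of $M$. Apply Lemma 4.5 with $d=q^2$, and then Lemma 4.6. After $k$ substitutions, the new state has a decision tree of depth less than $q^2$.

The leaves of this tree form another sparse family, and we apply Lemma 4.5 to it. After $k$ more substitutions, each leaf that can still be reached has fewer than $q$ variables. Simulate the tree by querying the new variables as they are needed, without repetition. On any assignment, this queries only variables of the leaf that is reached. The invariant is restored.

Over all machines and rounds, these applications fail with probability at most $PJW^{-6q}\le W^{-5}$.

After round $T$, apply Lemma 4.5 once more, with threshold $1$ in place of $q$, to the leaves of the tree of the machine hosting $S^*$. Except with probability $kW^{-6}\le W^{-5}$, every reachable leaf is left with no variables. The decision about $S^*$ is then a constant determined by the frame and $\rho_{(2T+1)k}$. By part 1 of Lemma 4.4, this constant is the actual decision for both values of $\ell$.

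Let $f_\ell(S^*)$ be the probability under $\mathcal G$ that $S^*$ is chosen, given that it has type $\ell$. Together with Lemma 4.3, we obtain

$$
|f_D(S^*)-f_{D-2}(S^*)|\le2W^{-5}+n^{-1/2+o(1)}\le W^{-3}.
$$

The expected score is the average of $\nu_a(D)\,(f_D(S^*)-f_{D-2}(S^*))$ over the class-$a$ sets $S^*$. □

Lemmas 4.2 and 4.7 already prove (2) when there is no coordinator.

## 5 Lower Bound with a Coordinator

To defeat the coordinator, we use many independent samples. For each fixed broadcast, a large average score is so unlikely that we can afford to consider all $2^B$ broadcasts.

**Theorem 5.1.** *Let $W$ exceed a sufficiently large absolute constant, and assume (1). Every $W$-bounded $\alpha$-approximation for SetCover that uses $P$ machines, a $B$-bit coordinator, and $T$ rounds satisfies*

$$
T+1=\Omega\!\left(\frac{\log s\,\log t}{\sqrt{\log W}\,(\log L)^{3/2}\,\log\log P}\right).
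$$

*Proof.* It suffices to rule out $(2T+1)k<J$, so assume this inequality. The input is a disjoint union of $c=\lfloor N/N_0\rfloor\ge(B+1)N_0^{11}$ independent samples from $\mathcal G$. Fix the seed. For a string $z\in\{0,1\}^B$, let $X_{z,i}$ be the score on sample $i$ when $z$ is broadcast, and let $\bar X_z$ be the average of these scores. By Lemma 4.7,

$$
\mathbb E[X_{z,i}\mid\text{all other samples}]\le W^{-3}. \tag{4}
$$

**Each score can be computed by reading few samples.** We use the polynomial method of [17]. Encode the instance of each sample by its adjacency matrix, and read a matrix that violates the degree bounds as the empty instance. The indicator of an initial machine state is a polynomial of degree at most $N_0^2$ in these bits.

Consider one round and a machine $M$. Form one test for each state of $M$, and one for each pair of states in which $M$ hears another machine. The indicator of a new state of $M$ is a multilinear polynomial in these tests. Any product of more than $W+1$ distinct tests vanishes identically. So a round multiplies the degree by at most $2W+2$.

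As $T<J\le\log^2W$, every output bit has degree at most $N_0^{2+o(1)}$. A total Boolean function of degree $d$ has a decision tree of depth at most $2d^4$ (Nisan and Smolensky; see [4]). The score $X_{z,i}$ depends on the types in sample $i$ and on at most $N_0$ output bits. It can therefore be computed by adaptively reading at most $N_0^{10}$ samples.

**A moment bound.** Let $u=\lfloor c/(W^3N_0^{10})\rfloor\ge(B+1)W^3$. Draw $i_1,\dots,i_u$ independently and uniformly from $\{1,\dots,c\}$, and compute the scores $X_{z,i_1},\dots,X_{z,i_u}$ in order.

At any time, at most a $W^{-3}$ fraction of the samples have been read, and the unread ones are still independent. If the next index is that of an unread sample, (4) applies. Otherwise its score is at most $1$. Hence

$$
\mathbb E\big[(1+\bar X_z)^u\big]=\mathbb E\prod_{j=1}^u(1+X_{z,i_j})\le(1+2W^{-3})^u .
$$

Summing over $z$ and applying Jensen's inequality gives

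$$
\mathbb E\big[\max_z(1+\bar X_z)\big]\le2^{B/u}(1+2W^{-3})\le1+4W^{-3}.
$$

So for every seed, the expected average score is at most $4W^{-3}$, however the coordinator chooses $z$. This contradicts Lemma 4.2. □

**Corollary 5.2.** *Let $d\le W$, and suppose that the hypotheses of Theorem 5.1 hold with $s=t=\lfloor\sqrt d\rfloor$. In the same model, a $T$-round $\alpha$-approximation for minimum dominating set on graphs of maximum degree $d$ satisfies*

$$
T+1=\Omega\!\left(\frac{\log^2d}{\sqrt{\log W}\,(\log L)^{3/2}\log\log P}\right).
$$

*Proof.* Take the bipartite graph of a SetCover instance on its used names, and join every two sets that intersect. This takes one round and gives maximum degree at most $st\le d$. Every cover is a dominating set of this graph. Conversely, one more round turns a dominating set into a cover that is no larger: replace each chosen element by a set containing it. □

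## 6 The Matching Algorithm

For completeness, we check that the algorithm of [11, 14] works with memory $W$ and a strict receive limit.

**Theorem 6.1.** *Let $2\le s,t\le W\le N$ and $\log\log N\le\sqrt{\log W}$. There is a $W$-bounded $O(\log s)$-approximation for SetCover that uses $N$ machines with $O(W)$ words each and no coordinator. It runs in $O\big(\log s\,\lceil\log t/\sqrt{\log W}\rceil\log\log W\big)$ rounds.*

*Proof.* Stage $i=1,\dots,\lceil\log s\rceil$ has threshold $\theta=s/2^i$ and begins with every set as a candidate. Let $p=\min\{1,C\log N/\theta\}$ for a large constant $C$. Iteration $j=0,\dots,\lceil\log t\rceil$ of the stage proceeds as follows.

1. Each element is sampled with probability $p$.
2. Each candidate with fewer than $p\theta$ sampled uncovered elements retires for the rest of the stage.
3. Each set is selected with probability $\min\{1,2^j/t\}$, and the selected candidates join the cover.

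The last stage has $\theta\le1$ and $p=1$, so it completes a cover.

**Approximation.** With probability $1-N^{-2}$, every set that passes step 2 has at least $\theta/2$ uncovered elements, and every set that retires has at most $2\theta$. Each stage then starts with at most $4\theta$ uncovered elements per set, and so with at most $4\theta\cdot\mathrm{OPT}$ in total.

Fix such an element $e$. While $e$ is uncovered, let $\mu_j$ be the total selection probability of the candidates containing it in step 3 of iteration $j$. Afterwards put $\mu_j=0$. Then $\mu_0\le1$ and

$$
\mathbb E[\mu_{j+1}]\le2\,\mathbb E[\mu_j\exp(-\mu_j)]\le2\Pr[e\text{ becomes covered in iteration }j].
$$

Thus $\sum_j\mathbb E[\mu_j]\le3$. Let each joining set charge $2/\theta$ to each of its uncovered elements. The expected cost of a stage is then $O(\mathrm{OPT})$.

**Simulation.** Split each stage into batches of $u$ iterations. The *active graph* of a batch consists of the current candidates that will be selected in the batch and the currently uncovered elements that will be sampled in it.

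With high probability, an element still uncovered after iteration $j$ lies in $O(t2^{-j}\log N)$ candidates. The active graph therefore has degree $O(2^u\log N)$ with high probability. A node that exceeds this bound withdraws from the active graph. This enforces the bound in every execution, and it changes the outcome with probability at most $1/N$.

Whether and when a set joins during the batch is determined by its radius-$2u$ ball in the active graph. If $u$ is a small enough multiple of $\sqrt{\log W}$, such a ball occupies at most $W^{1/3}$ words. The balls can be collected by doubling their radii in $O(\log\log W)$ rounds. Two more rounds along the input edges tell each set when its elements were covered, so that it can update its candidacy. □

Taking $s=t=W=2^{\Theta(\log^\xi N)}$ in Theorems 5.1 and 6.1 proves the theorem in the introduction. Since $\xi<1/6$, condition (1) also permits $B=N^{1-\varepsilon}$ for every fixed $\varepsilon>0$.

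## 7 Conclusion and Future Work

For $W=2^{\Theta(\log^\xi N)}$ with $0<\xi<1/6$, polynomially many machines, and $s,t$ as in (1), sparsified graph exponentiation is optimal among $W$-bounded SetCover algorithms up to $\operatorname{poly}(\log\log N)$ factors. An algorithm that beats the exponent $1.5$ at $W=N^\delta$ must therefore rely on something that does not carry over to this range, such as sorting the whole input in a constant number of rounds.

Three questions remain open. Can the exponent $1.5$ be shown optimal at $W=N^\delta$ under a standard conjecture? Does the lower bound hold for algorithms that may exceed their receive limit with small probability? And how far can the requirement $N\ge2^{\log^6W}$ be weakened?
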